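\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,parskip,fullpage,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\textsc{Worst-case optimal error bounds for memory-dependent abstractions of $L^2$-contracting stochastic systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov process observed through a finite partition is usually not Markov, which has motivated abstractions that remember the last $\ell$ visited cells. Banse et al.\ (2025) bounded the total variation error of these abstractions under a spectral assumption on a lifted transfer operator. We show that, for $\ell\ge2$, this assumption holds only for periodic systems, and we give guarantees that do not need it. Suppose that the transfer operator of the original system contracts mean-zero functions in $L^2$ by a factor $\rho<1$, and that the initial density is at $L^2$ distance $\chi$ from equilibrium. Then, for every partition, the error at time $k\ge\ell$ exceeds the projection error of the true distribution by at most $\alpha_\ell\,w_\ell(\rho)^{k-\ell+1}$, where $w_\ell(\rho)<1$ is explicit and $\sum_\ell\alpha_\ell^2\le100\chi^2/(1-\rho)$. The rate $w_\ell(\rho)$ is the best possible in a bound that is uniform over such systems, even reversible ones. At least half of the memories $\ell\le L$ have excess error $O(\chi/\sqrt{(1-\rho)L})$ at all times. In the worst case, no memory $\ell\le L$ achieves a better order when $\rho\ge1/2$, $\chi\le1$ and $L\ge1/(1-\rho)$.
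\end{abstract}

\section{Introduction}

Formal verification of a stochastic system is often carried out on a finite Markov model of it, called an \emph{abstraction}, whose states are the cells of a partition. The partition may be chosen by the designer, or imposed by a sensor. In both cases the sequence of visited cells is generally not Markov, and treating it as Markov introduces an error.

Banse, Delimpaltadakis, Laurenti, Mazo and Jungers \cite{Banse} proposed to reduce this error with Markov models of memory $\ell$. Their main result \cite[Theorems~1 and~2, Corollary~1]{Banse} bounds the total variation error at time $k$ by the minimum of a term that increases with $k$ and a term that decreases with $k$. Both terms involve the spectrum of a lifted transfer operator, and neither says whether memory helps. The authors observe numerically that it does, and ask for which systems this can be guaranteed.

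\paragraph{Contributions}
The error has a part that comes from representing a density by a piecewise constant function, and that does not depend on $\ell$. We study the remaining part, which we call the \emph{dynamical error}. As in \cite{Banse}, the initial measure has a density with respect to the invariant measure, and the probabilities defining the abstraction are known exactly.

First, we show that the spectral assumption of \cite{Banse} forces the system to be periodic as soon as $\ell\ge2$ (Proposition~\ref{prop:void}). We then replace both bounds. The increasing bound becomes one inequality for all memories at once, with no spectral assumption: the squared dynamical errors, summed over the memories, are bounded by the squared projection errors, summed over time (Theorem~\ref{thm:inc}). The decreasing bound is proved for square-integrable initial densities when the \emph{original} transfer operator contracts in $L^2$. It has an explicit rate, and prefactors that are square-summable in $\ell$ (Theorem~\ref{thm:dec}). Under these assumptions, at least half of the memories $\ell\le L$ have error $O(L^{-1/2})$, uniformly in time, with constants independent of the partition (Corollary~\ref{cor:main}). Ergodicity alone gives convergence along all memories, without a rate (Theorem~\ref{thm:all}).

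Second, we show that the decay rate in $k$ and the square-summability in $\ell$ are both optimal in the worst case over $L^2$-contracting systems and finite partitions, even for reversible systems (Theorem~\ref{thm:opt}). In particular, the decreasing bound of \cite{Banse} does not extend to reversible systems with a spectral gap when $\ell\ge2$.

\paragraph{Related work}
Memoryless abstractions are analyzed in \cite{Sarich,Hoffmann,Andrieux}, where the error decays at the contraction rate of the original system. These arguments do not carry over to $\ell\ge2$, since the lifted operator has norm one on mean-zero functions. Relative entropy estimates for memoryless coarse-graining appear in \cite{Legoll}.

Finite windows have also been studied in prediction and control. The guarantees of \cite{Kara} rely on filter stability, which we do not assume. Sharan et al.\ \cite{Sharan} bound the average relative entropy loss of a window predictor by a mutual information divided by $\ell$. Park and Tu \cite{Park} extend this to continuous states under non-degeneracy conditions on the noise, with a bound of order $H/\ell$ for predicting $H$ steps. We borrow from \cite{Sharan} the idea of sharing a finite budget among window lengths. The predictors in these works are fed with true observations, whereas an abstraction runs on its own outputs for an unbounded time. Moreover, Theorems~\ref{thm:inc} and~\ref{thm:dec} need no finite mutual information. Theorem~\ref{thm:all} uses the classical arguments of \cite{Blackwell} and \cite{Birch}.

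Our rate $w_\ell(\rho)$ is a numerical radius. At $\rho=0$ it is the constant $\cos\frac{\pi}{\ell+1}$ of \cite{Haagerup}. Its computation uses the trigonometric equation of \cite{KMS}; see \cite{Gaaya} for related computations for compressed shifts. Our examples adapt the cancelling random masks of cryptography \cite{Chaum,Kilian}.

\paragraph{Outline}
Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:abs} studies the abstraction and the lifted operator. Section~\ref{sec:bounds} contains the upper bounds, Section~\ref{sec:examples} the lower bounds, and Section~\ref{sec:concl} a discussion of limitations. The proofs are in the appendices.

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$. Intervals of time are intervals of integers, and $Y_I=(Y_k)_{k\in I}$. The total variation distance is $\TV(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. Relative entropy, mutual information and entropy are denoted by $\KL$, $\MI$ and $\mathsf H$, with natural logarithms. The norm $\|\cdot\|_p$ refers to the invariant measure for functions, and to the stationary process for random variables.

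\section{Problem formulation}\label{sec:problem}

\subsection{System description}

A \emph{system} is given by
\begin{equation}\label{eq:system}
x_{k+1}\sim\tau(\cdot\,|\,x_k),\qquad x_0\sim\lambda_0,\qquad y_k=h(x_k),
\end{equation}
where $\tau$ is a Markov kernel on a Borel set $E\subseteq\R^d$ and $h:E\to[n]$ is measurable. The cells are $A_i=h^{-1}(i)$, and $\lambda_k$ is the law of $x_k$. The following assumption is in force throughout.

\begin{assumption}[Density]\label{ass:density}
The kernel $\tau$ has an invariant probability measure $\mu$, and $\lambda_0$ has a density $v_0$ with respect to $\mu$.
\end{assumption}

Let $(X_k)_{k\in\mathbb Z}$ be the stationary chain with marginal $\mu$, and let $Y_k=h(X_k)$. The transfer operator is defined by $(Tf)(X_1)=\E[f(X_0)\,|\,X_1]$, so that $v_k=T^kv_0$ is the density of $\lambda_k$. Let $\|T\|_0$ be the norm of $T$ on the mean-zero functions of $L^2(\mu)$. It equals the maximal correlation between $X_0$ and $X_1$. The next assumption is used only where stated.

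\begin{assumption}[$L^2$ contraction]\label{ass:gap}
For some $\rho\in(0,1)$ and $\chi<\infty$, it holds that $\|T\|_0\le\rho$ and $\|v_0-1\|_2\le\chi$.
\end{assumption}

This assumption involves neither the partition nor the memory. For a reversible system, $1-\|T\|_0$ is the absolute spectral gap.

\subsection{Problem statement}

The abstraction of \cite[Algorithm~1]{Banse} is the following process $(\tilde Y_{\ell,k})_{k\ge0}$. Its first $\ell$ symbols have the law of $(y_0,\dots,y_{\ell-1})$. Afterwards, when the last $\ell$ symbols form the word $\mathbf i$, the next one is $i$ with probability
\[
\mathbb P\big[Y_\ell=i\,\big|\,Y_{[0,\ell-1]}=\mathbf i\big].
\]
Words of stationary probability zero are never visited, and their transitions are arbitrary. The approximation of $\lambda_k$ is
\[
\tilde\lambda_{\ell,k}=\sum_{i}\mathbb P[\tilde Y_{\ell,k}=i]\;\mu(\cdot\,|\,A_i).
\]
With the exact cell probabilities, one would obtain $\bar\lambda_k=\sum_i\lambda_k(A_i)\mu(\cdot\,|\,A_i)$ instead. The density of $\bar\lambda_k$ is $Qv_k$, where $Q$ is the conditional expectation onto the partition. We define the \emph{dynamical error} and the $L^2$ \emph{projection error} as
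\[
\Delta_{\ell,k}=\TV(\bar\lambda_k,\tilde\lambda_{\ell,k}),\qquad \varepsilon_k=\|v_k-Qv_k\|_2 .
\]
Thus $\Delta_{\ell,k}$ is the distance between the laws of $y_k$ and $\tilde Y_{\ell,k}$. It vanishes for $k<\ell$, and
\begin{equation}\label{eq:split}
\Delta_{\ell,k}\le\TV(\lambda_k,\tilde\lambda_{\ell,k})\le\TV(\lambda_k,\bar\lambda_k)+\Delta_{\ell,k}.
\end{equation}
The term $\TV(\lambda_k,\bar\lambda_k)$ is unavoidable up to a factor two, since $\|v_k-Qv_k\|_1\le2\|v_k-g\|_1$ for every $g$ that is constant on the cells.

\begin{problem}
Determine how $\Delta_{\ell,k}$ depends, in the worst case, on the memory $\ell$ and the horizon $k$.
\end{problem}

\paragraph{Approach}
We write the abstraction as a product of orthogonal projections. The information discarded at one step is orthogonal to the error accumulated so far, and also to the information discarded at that step with any other memory. This gives the dependence on $\ell$. The dependence on $k$ comes from the numerical radius, which cannot grow under a Galerkin projection, although the spectral radius can.

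\section{Preliminaries}\label{sec:prelim}

\subsection{Probability theory}

The law of the trajectory started from $\lambda_0$ has density $V=v_0(X_0)$ with respect to the stationary law. By the Markov property,
\begin{equation}\label{eq:markov}
\E[V\,|\,X_j,X_{j+1},\dots]=v_j(X_j),\qquad j\ge0 .
\end{equation}
We use martingale convergence, the chain rule and data processing inequality for $\KL$, and Pinsker's inequality $2\TV^2\le\KL$.

\subsection{Numerical radius}

The \emph{numerical radius} of a bounded operator $P$ on a complex Hilbert space is $\sup_{\|f\|=1}|\langle Pf,f\rangle|$.

\begin{lemma}[Berger's power inequality, see \cite{Pearcy}]\label{lem:berger}
If $P$ has numerical radius at most $w$, then $P^j$ has numerical radius at most $w^j$, and hence $\|P^j\|\le2w^j$, for all $j\ge0$.
\end{lemma}

\begin{definition}[Decay rate]\label{def:w}
For $\ell\ge1$ and $\rho\in[0,1)$, let $w_\ell(\rho)=\cos\theta$, where $\theta$ is the solution in $(0,\frac{\pi}{\ell+1}]$ of
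\begin{equation}\label{eq:theta}
\tan\frac\theta2\,\tan\frac{\ell\theta}2=\frac{1-\rho}{1+\rho},
\qquad\text{or equivalently}\qquad
\cos\frac{(\ell+1)\theta}2=\rho\cos\frac{(\ell-1)\theta}2 .
\end{equation}
\end{definition}

The product of tangents increases from $0$ to $1$ on this interval. Hence $\theta$ is unique, and $w_\ell(\rho)$ is strictly increasing in $\ell$ and $\rho$. For instance,
\[
w_1(\rho)=\rho,\qquad w_2(\rho)=\frac{1+\rho}2,\qquad w_3(\rho)=\frac{\rho+\sqrt{\rho^2+8}}4 .
\]
From $\tan x\ge x$ we get $\ell\theta^2\le4(1-\rho)$. If $\theta\le\pi/(2\ell)$, then $\tan x\le2x$ on $[0,\pi/4]$ gives $\ell\theta^2\ge(1-\rho)/2$. Therefore $1-w_\ell(\rho)$ is within absolute constant factors of $\min\{(1-\rho)/\ell,\,1/\ell^2\}$.

\section{Memory-dependent abstractions}\label{sec:abs}

\subsection{Abstraction}

Let $I_j=[j,j+\ell-1]$ and $Q_{j,\ell}=\E[\,\cdot\,|\,Y_{I_j}]$. Leaving $\ell$ implicit where it is fixed, define
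\[
W_j=Q_{j,\ell}V,\qquad \tilde W_j=Q_{j,\ell}\cdots Q_{1,\ell}Q_{0,\ell}V,\qquad R_j=\tilde W_j-W_j,\qquad D_{j,\ell}=(Q_{j,\ell+1}-Q_{j,\ell})V .
\]

\begin{lemma}\label{lem:proj}
With respect to the law of $Y_{I_j}$, the true output word on $I_j$ has density $W_j$, and the word of the abstraction on $I_j$ has density $\tilde W_j$. Moreover $R_0=0$, and
\begin{equation}\label{eq:rec}
R_{j+1}=Q_{j+1,\ell}(R_j-D_{j,\ell}),\qquad \Delta_{\ell,j+\ell-1}\le\tfrac12\|R_j\|_1 .
\end{equation}
If $v_0\in L^2(\mu)$, then also
\begin{equation}\label{eq:bessel}
\sum_{\ell\ge1}\|D_{j,\ell}\|_2^2\le\varepsilon_j^2 .
\end{equation}
\end{lemma}

\subsection{Lifted system}

The lifted transfer operator is defined by $(T_\ell f)(X_{I_1})=\E[f(X_{I_0})\,|\,X_{I_1}]$. Assumption~4 of \cite{Banse} requires, among other things, the following.
\begin{itemize}
\item[(S)] For some $m\ge1$, the operator $T_\ell$ has orthonormal eigenfunctions $1,u_1,\dots,u_m$ with real eigenvalues $1>e_{\ell,1}\ge\dots\ge e_{\ell,m}$, where $e_{\ell,m}\ne0$. The orthogonal projection $\Pi$ onto the span of $u_1,\dots,u_m$ satisfies $\Pi T_\ell=\Pi T_\ell\Pi$.
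\end{itemize}

\begin{proposition}\label{prop:void}
If {\rm(S)} holds for some $\ell\ge2$, then there is a nonzero $g\in L^2(\mu)$ with $g(X_{k+1})=-g(X_k)$ almost surely. In particular, {\rm(S)} fails for all $\ell\ge2$ when $\|T\|_0<1$.
\end{proposition}

The next result takes the place of (S).

\begin{proposition}\label{prop:radius}
Let $\|T\|_0\le\rho<1$. Then the numerical radius of $T_\ell$ on mean-zero functions is at most $w_\ell(\rho)$, and every mean-zero function $G$ of $Y_{I_i}$ satisfies
\begin{equation}\label{eq:power}
\|Q_{i+j,\ell}\cdots Q_{i+1,\ell}\,G\|_2\le2\,w_\ell(\rho)^j\,\|G\|_2 .
\end{equation}
If $(u_k)$ is the stationary Gaussian process with $\E u_k=0$ and $\E[u_ju_k]=\rho^{|j-k|}$, and $\theta$ solves \eqref{eq:theta}, then
\begin{equation}\label{eq:extremal}
Z_k=\sum_{i=0}^{\ell-1}\cos\Big(\big(i-\tfrac{\ell-1}2\big)\theta\Big)\,u_{k+i}
\qquad\text{satisfies}\qquad \E[Z_0Z_1]=w_\ell(\rho)\,\E[Z_0^2].
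\end{equation}
\end{proposition}

\section{Total variation guarantees}\label{sec:bounds}

The first bound grows with the number $J$ of steps taken by the abstraction. It needs only Assumption~\ref{ass:density}.

\begin{theorem}[Increasing]\label{thm:inc}
For every partition and every $J\in\{1,2,\dots,\infty\}$, it holds that
\[
\sum_{\ell=1}^\infty\ \sup_{k<J+\ell}\Delta_{\ell,k}^2\ \le\
\min\Big\{\frac14\sum_{0\le j<J}\varepsilon_j^2,\ \ \frac12\sum_{0\le j<J}\KL(\lambda_j\,\|\,\bar\lambda_j)\Big\}.
\]
\end{theorem}

The second bound decays with the horizon, and keeps the summability over memories.

\begin{theorem}[Decreasing]\label{thm:dec}
Let Assumption~\ref{ass:gap} hold. For every partition, there are numbers $\alpha_\ell\in[0,\frac32\chi]$ such that
\[
\Delta_{\ell,k}\le\alpha_\ell\,w_\ell(\rho)^{k-\ell+1}\quad\text{for all }k\ge\ell\ge1,
\qquad\text{and}\qquad
\sum_{\ell=1}^\infty\alpha_\ell^2\le\frac{100\,\chi^2}{1-\rho}.
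\]
\end{theorem}

Combining the two gives a guarantee on the distribution of the continuous state.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:gap} hold, and fix a partition and $L\ge1$. At least half of the memories $\ell\in[L]$ satisfy, for all $k\ge\ell$ simultaneously,
\[
\TV(\lambda_k,\tilde\lambda_{\ell,k})\le\TV(\lambda_k,\bar\lambda_k)+\frac1{\sqrt L}
\min\Big\{\Big(\sum_{j\ge0}\varepsilon_j^2\Big)^{1/2},\ \frac{20\,\chi}{\sqrt{1-\rho}}\,w_\ell(\rho)^{k-\ell+1}\Big\}.
\]
Moreover, $\sum_{j\ge0}\varepsilon_j^2\le\chi^2/(1-\rho^2)$.
\end{corollary}

The set of good memories depends on the system and on $\lambda_0$. Section~\ref{sec:examples} shows that exceptional memories do occur. They disappear in the limit for a fixed system, and they are controlled when consecutive states share a finite amount of information.

\begin{theorem}[All memories]\label{thm:all}
For every partition, the following holds.
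\begin{enumerate}[(a)]
\item If $\TV(\lambda_k,\mu)\to0$, then $\sup_k\Delta_{\ell,k}\to0$ as $\ell\to\infty$.
\item If Assumption~\ref{ass:gap} holds and $\MI(X_0;X_1)<\infty$, then for every $\ell\ge1$,
\[
\sup_k\Delta_{\ell,k}\le\sqrt{\frac{\MI(X_0;X_1)}{2\ell}}\;\sum_{j\ge0}\varepsilon_j\le\frac{\chi}{1-\rho}\sqrt{\frac{\MI(X_0;X_1)}{2\ell}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:inc} can be expressed in the parameters of \cite{Banse}. Let $T$ be self-adjoint, with orthonormal eigenfunctions $1,u_1,\dots,u_m$. Suppose that the eigenvalues of the $u_i$ have modulus at most $e_1<1$, that $T$ has norm at most $r<1$ on the orthogonal complement, and that $\|u_i-Qu_i\|_2\le\delta$. With $\chi=\|v_0-1\|_2$, expanding $v_0-1$ gives $\varepsilon_j\le\chi(\sqrt m\,\delta e_1^j+r^j)$. Hence
\[
2\Big(\sum_{\ell\ge1}\sup_k\Delta_{\ell,k}^2\Big)^{1/2}\le\varepsilon_0+\chi\Big(\frac{\sqrt m\,e_1\delta}{\sqrt{1-e_1^2}}+\frac r{\sqrt{1-r^2}}\Big).
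\]
For the single memory $\ell=1$, the factor corresponding to the last bracket in \cite[Corollary~1]{Banse} is $(me_1\delta+r)/(1-e_1)$.\hfill$\blacksquare$
\end{remark}

\section{Examples and optimality}\label{sec:examples}

\begin{example}
Consider a stable linear system $x_{k+1}=\mathbf Ax_k+\omega_k$, with centered Gaussian noise of covariance $\Sigma_\omega\succ0$ and invariant covariance $\Sigma$. The maximal correlation of two jointly Gaussian vectors is attained by linear functions \cite{Kolmogorov}. Since $\mathbf A\Sigma\mathbf A^\top=\Sigma-\Sigma_\omega$, this gives $\|T\|_0=\|\Sigma^{-1/2}\mathbf A\Sigma^{1/2}\|<1$. Also, $\MI(X_0;X_1)=\frac12\log(\det\Sigma/\det\Sigma_\omega)$, and a Gaussian initial law with covariance $0\prec\Sigma_0\prec2\Sigma$ has $v_0\in L^2(\mu)$. The benchmark of \cite[Example~1]{Banse} is of this type. All the theorems of Section~\ref{sec:bounds} apply to it, whereas (S) fails for every $\ell\ge2$.\hfill$\blacksquare$
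\end{example}

We now turn to lower bounds. Let $\mathcal C(\rho,\chi)$ be the class of systems \eqref{eq:system}, of any dimension and with any finite partition, that satisfy Assumption~\ref{ass:gap}, have a unique invariant measure, and give positive stationary probability to every output word. These systems satisfy Assumptions~1--3 of \cite{Banse}. By \eqref{eq:split}, the bounds below also hold for $\TV(\lambda_k,\tilde\lambda_{\ell,k})$.

\begin{theorem}[Optimality]\label{thm:opt}
Let $\rho\in(0,1)$ and $\chi\in(0,1]$.
\begin{enumerate}[(a)]
\item For all $\ell\ge2$, $0<r<w_\ell(\rho)$ and $C>0$, there are a reversible system in $\mathcal C(\rho,\chi)$ and a horizon $k\ge\ell$ such that $\Delta_{\ell,k}>Cr^k$.
\item For all $a_1,\dots,a_L\ge0$ with $\sum_\ell a_\ell^2\le\chi^2$, there is a reversible system in $\mathcal C(\rho,\chi)$ such that
\[
\Delta_{\ell,\ell}\ge\tfrac19\rho(1-\rho^2)\,a_\ell\qquad\text{for all }\ell\in[L].
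\]
\item If $\rho\ge1/2$, then for every $L\ge1$ there is a system in $\mathcal C(\rho,\chi)$ such that
\[
\sup_k\Delta_{\ell,k}\ge\frac\chi{600}\min\Big\{1,\frac1{\sqrt{(1-\rho)L}}\Big\}\qquad\text{for all }\ell\in[L].
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:dec} and~\ref{thm:opt}(c) determine the value of a memory budget $L$. For $\rho\ge1/2$ and $\chi\le1$, up to absolute constants,
\[
\sup_{\mathcal C(\rho,\chi)}\ \min_{\ell\le L}\ \sup_k\ \Delta_{\ell,k}\ \asymp\ \chi\min\Big\{1,\frac1{\sqrt{(1-\rho)L}}\Big\}.
\]
Part (b), with a single nonzero $a_\ell$, shows that the minimum over $\ell$ cannot be replaced by a memory fixed in advance.

\begin{remark}
The decreasing bound of \cite{Banse} is $e_{\ell,1}^{k-\ell+1}\|v_0\|_2$. Under Assumption~\ref{ass:gap}, the operator $T_\ell^{j+\ell-1}$ has norm at most $\rho^j$ on mean-zero functions, so the corresponding eigenvalues of $T_\ell$ have modulus at most $\rho$. By part (a) with $r=\rho$, that bound is false for $\ell\ge2$ if (S) is replaced by reversibility and a spectral gap of the original system. For example, however small $\rho>0$ is, the best uniform rate for memory two exceeds $1/2$.\hfill$\blacksquare$
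\end{remark}

\section{Conclusions and further work}\label{sec:concl}

For $L^2$-contracting systems with square-integrable initial density, memory has two effects. It reduces the largest dynamical error over time, by a factor of order $\sqrt L$ in our bound for at least half of the memories up to $L$. It can also slow down the decay of that error, from the rate $\rho$ to the rate $w_\ell(\rho)$. Theorem~\ref{thm:opt} shows that both effects are described correctly in the worst case.

Several questions remain. Our lower bounds use large dimensions and large partitions, so faster rates are possible when these are fixed. The dependence on $1-\rho$ in Theorem~\ref{thm:opt}(c) is proved with non-reversible systems only. Finally, we do not treat the statistical error made when the transition probabilities are estimated from data.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:proj}}

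The claim on $W_j$ holds because $V$ is the density of the true trajectory. The claim on $\tilde W_0=W_0$ holds by construction. Suppose that it holds for $\tilde W_j$. Then the abstraction does not charge words of stationary probability zero on $I_j$. By the definition of its transitions, the mean of a function $f$ of its word on $I_{j+1}$ is
\[
\E\big[\tilde W_j\,Q_{j,\ell}f(Y_{I_{j+1}})\big]=\E\big[\tilde W_j\,f(Y_{I_{j+1}})\big]=\E\big[\tilde W_{j+1}\,f(Y_{I_{j+1}})\big].
\]
This proves the claim for $j+1$. Keeping only the last symbol of the word gives $\Delta_{\ell,j+\ell-1}\le\frac12\|R_j\|_1$.

Since $I_{j+1}\subset[j,j+\ell]$, we have $W_{j+1}=Q_{j+1,\ell}Q_{j,\ell+1}V=Q_{j+1,\ell}(W_j+D_{j,\ell})$. Subtracting this from $\tilde W_{j+1}=Q_{j+1,\ell}\tilde W_j$ gives the recursion.

Finally, $(Qv_j)(X_j)$ is a function of $Y_j$, so \eqref{eq:markov} yields
\begin{equation}\label{eq:D}
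D_{j,\ell}=(Q_{j,\ell+1}-Q_{j,\ell})\,G_j,\qquad G_j=(v_j-Qv_j)(X_j).
\end{equation}
For fixed $j$, the operators $Q_{j,\ell+1}-Q_{j,\ell}$ are orthogonal projections with mutually orthogonal ranges. Bessel's inequality gives \eqref{eq:bessel}.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:void}}

Write $u=u_m$ and $e=e_{\ell,m}$. Taking adjoints in (S) gives $T_\ell^*\Pi=\Pi T_\ell^*\Pi$, so
\[
T_\ell^*u=\sum_{i=1}^m\langle u,T_\ell u_i\rangle u_i=eu .
\]
Therefore $e^{\ell-1}u(X_{I_0})=\E[u(X_{I_{\ell-1}})\,|\,X_{I_0}]$. By the Markov property, the right-hand side depends only on $X_{\ell-1}$. As $e\ne0$, we can write $u(X_{I_0})=g(X_{\ell-1})$.

The equation $T_\ell u=eu$ now reads $\E[g(X_{\ell-1})\,|\,X_1,\dots,X_\ell]=e\,g(X_\ell)$. For $\ell\ge2$, the left-hand side is $g(X_{\ell-1})$. Comparing norms gives $|e|=1$, and hence $e=-1$. Then $g$ has mean zero and $Tg=-g$, so $\|T\|_0=1$.\hfill$\square$

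\subsection{Proof of Proposition~\ref{prop:radius}}

All claims are immediate for $\ell=1$, so let $\ell\ge2$. Let $\varphi=f(X_{I_0})$ be complex-valued, square-integrable and of mean zero. A prime denotes the shift by one time step. We have to bound $|\langle T_\ell f,f\rangle|=|\E[\varphi\overline{\varphi'}]|$.

With $\mathcal F_i=\sigma(X_j:j\le i)$, write $\varphi=\varphi_0+\dots+\varphi_{\ell-1}$, where
\[
\varphi_0=\E[\varphi\,|\,\mathcal F_0],\qquad \varphi_i=\E[\varphi\,|\,\mathcal F_i]-\E[\varphi\,|\,\mathcal F_{i-1}]\quad(i\ge1).
\]
Put $x_i=\|\varphi_i\|_2$, so that $\sum_ix_i^2=\|\varphi\|_2^2$. For $i\ge1$, the variable $\varphi_i'$ is a martingale difference at time $i+1$. By the Markov property, $\varphi_0'$ is a mean-zero function of $X_1$. Hence $\E[\varphi_0'\,|\,\mathcal F_0]$ has norm $\kappa x_0$ for some $\kappa\in[0,\rho]$. The rest of $\varphi_0'$ is a martingale difference at time $1$, of norm $sx_0$ with $s=\sqrt{1-\kappa^2}$. Terms at different times are orthogonal, so
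\begin{equation}\label{eq:form}
|\E[\varphi\overline{\varphi'}]|\le\kappa x_0^2+s\,x_0x_1+\sum_{i=1}^{\ell-2}x_ix_{i+1}.
\end{equation}
The right-hand side is the quadratic form of a symmetric matrix with nonnegative entries. Let $\theta$ solve \eqref{eq:theta} with $\kappa$ in place of $\rho$, and put $z_i=\sin((\ell-i)\theta)$. We claim that the positive vector $x^*=(z_0/s,z_1,\dots,z_{\ell-1})$ is an eigenvector with eigenvalue $\cos\theta$. Rows $1,\dots,\ell-1$ follow from $z_{i-1}+z_{i+1}=2z_i\cos\theta$ and $z_\ell=0$. Row $0$ is equivalent to the vanishing of
\[
z_{-1}-2\kappa z_0+\kappa^2z_1
=2\Big(\cos\tfrac{(\ell+1)\theta}2-\kappa\cos\tfrac{(\ell-1)\theta}2\Big)\Big(\sin\tfrac{(\ell+1)\theta}2-\kappa\sin\tfrac{(\ell-1)\theta}2\Big),
\]
which holds by \eqref{eq:theta}. A positive eigenvector of a nonnegative matrix belongs to its largest eigenvalue. So \eqref{eq:form} is at most $w_\ell(\kappa)\|\varphi\|_2^2\le w_\ell(\rho)\|\varphi\|_2^2$.

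Let $P_\ell$ be the compression of $T_\ell$ to the mean-zero functions of output words. Its numerical radius is also at most $w_\ell(\rho)$. If $G=f(Y_{I_i})$, then $Q_{i+j,\ell}\cdots Q_{i+1,\ell}G=(P_\ell^jf)(Y_{I_{i+j}})$, and Lemma~\ref{lem:berger} gives \eqref{eq:power}.

For the Gaussian process, take $\kappa=\rho$ and $\varphi=x_0^*u_0+\sum_{i=1}^{\ell-1}x_i^*(u_i-\rho u_{i-1})/s$. Then $\E[\varphi\varphi']$ equals the right-hand side of \eqref{eq:form} at $x^*$, that is, $w_\ell(\rho)\E[\varphi^2]$. The coefficient of $u_i$ in $\varphi$ is $(z_i-\rho z_{i+1})/s$. By the addition formulas and \eqref{eq:theta},
\[
z_i-\rho z_{i+1}=\Big(\sin\tfrac{(\ell+1)\theta}2-\rho\sin\tfrac{(\ell-1)\theta}2\Big)\cos\Big(\big(i-\tfrac{\ell-1}2\big)\theta\Big).
\]
Thus $\varphi$ is a nonzero multiple of $Z_0$, which proves \eqref{eq:extremal}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inc}}

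For the first bound we may assume $v_0\in L^2(\mu)$, since otherwise $\varepsilon_0=\infty$. The variable $R_j$ is a function of $Y_{I_j}$, and $Q_{j,\ell}D_{j,\ell}=0$. Hence $R_j$ and $D_{j,\ell}$ are orthogonal, and \eqref{eq:rec} gives
\begin{equation}\label{eq:pyth}
\|R_{j+1}\|_2^2\le\|R_j\|_2^2+\|D_{j,\ell}\|_2^2 .
\end{equation}
Therefore $\sup_{k<J+\ell}\Delta_{\ell,k}^2\le\frac14\sum_{j<J}\|D_{j,\ell}\|_2^2$. It remains to sum over $\ell$ and use \eqref{eq:bessel}.

For the second bound, let $d_{j,\ell}$ be the relative entropy of the true word on $I_j$ with respect to the stationary word. It is finite by Assumption~\ref{ass:density}. Let $\tilde d_{j,\ell}$ be its relative entropy with respect to the word of the abstraction, so that $\tilde d_{0,\ell}=0$.

The abstraction and the stationary process extend a word of length $\ell$ with the same conditional law. By the chain rule, the relative entropy of the true word on $[j,j+\ell]$ with respect to that of the abstraction is therefore $\tilde d_{j,\ell}+d_{j,\ell+1}-d_{j,\ell}$. Dropping the first symbol gives
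\[
\tilde d_{j+1,\ell}\le\tilde d_{j,\ell}+(d_{j,\ell+1}-d_{j,\ell}).
\]
The increments are nonnegative, so Pinsker's inequality yields $\sup_{k<J+\ell}\Delta_{\ell,k}^2\le\frac12\sum_{j<J}(d_{j,\ell+1}-d_{j,\ell})$. The sum over $\ell$ telescopes. We conclude by noting that $d_{j,\ell}\le\KL(\lambda_j\,\|\,\mu)=d_{j,1}+\KL(\lambda_j\,\|\,\bar\lambda_j)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:dec}}

Write $w_\ell=w_\ell(\rho)$ and define $\alpha_\ell=\sup_{j\ge1}w_\ell^{-j}\Delta_{\ell,j+\ell-1}$. Let $k=j+\ell-1$. Comparing both laws with the stationary one, and using \eqref{eq:power} and $\rho\le w_\ell$, we get
\[
\Delta_{\ell,k}\le\tfrac12\|\tilde W_j-1\|_2+\tfrac12\|v_k-1\|_2\le\chi w_\ell^j+\tfrac12\chi\rho^k\le\tfrac32\chi w_\ell^j .
\]
Thus $\alpha_\ell\le\frac32\chi$.

Now let $\ell\ge2$ and $t=\lfloor1/(1-\rho)\rfloor$, so that $\frac12\le t(1-\rho)\le1$. For $s\ge0$, let $R_j^{(s)}$ solve the recursion in \eqref{eq:rec} from $R_0^{(s)}=0$, keeping only the inputs $D_{i,\ell}$ with $st\le i<(s+1)t$. Then $R_j=\sum_sR_j^{(s)}$, and $R_j^{(s)}$ is a mean-zero function of $Y_{I_j}$. As in \eqref{eq:pyth}, for all $j$,
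\[
\|R_j^{(s)}\|_2\le b_{s,\ell}:=\Big(\sum_{st\le i<(s+1)t}\|D_{i,\ell}\|_2^2\Big)^{1/2}.
\]
It follows that $\|R_j^{(s)}\|_2\le2w_\ell^{\,j-(s+1)t}\,b_{s,\ell}$. This is trivial for $j\le(s+1)t$. For larger $j$ it follows from \eqref{eq:power}, as there are no more inputs. Since $w_\ell\ge w_2$,
\[
\alpha_\ell\le\sum_{s\ge0}w_2^{-(s+1)t}\,b_{s,\ell}.
\]
We have $\varepsilon_i\le\|v_i-1\|_2\le\chi\rho^i$, so \eqref{eq:bessel} gives $\sum_\ell b_{s,\ell}^2\le t\chi^2\rho^{2st}$. Also,
\[
w_2^t\ge1-\frac{t(1-\rho)}2\ge\frac12,\qquad \Big(\frac\rho{w_2}\Big)^t\le\Big(1-\frac{1-\rho}2\Big)^t\le e^{-1/4}.
\]
By Minkowski's inequality,
\[
\Big(\sum_{\ell\ge2}\alpha_\ell^2\Big)^{1/2}\le2\chi\sqrt t\,\sum_{s\ge0}e^{-s/4}\le\frac{9.1\,\chi}{\sqrt{1-\rho}} .
\]
Squaring and adding $\alpha_1^2\le\frac94\chi^2$ completes the proof.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:main}}

By Theorem~\ref{thm:inc}, at most $L/4$ memories have $\sup_k\Delta_{\ell,k}^2>L^{-1}\sum_j\varepsilon_j^2$. By Theorem~\ref{thm:dec}, at most $L/4$ memories have $\alpha_\ell^2>400\chi^2/((1-\rho)L)$. For the other memories in $[L]$, apply \eqref{eq:split}. The last claim follows from $\varepsilon_j\le\chi\rho^j$.\hfill$\square$

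\subsection{Proof of Theorem~\ref{thm:all}}

Conditional expectations are contractions of $L^1$, so \eqref{eq:rec} gives
\begin{equation}\label{eq:L1}
\|R_j\|_1\le\sum_{i<j}\|D_{i,\ell}\|_1 .
\end{equation}

(a) Fix $J$. For $j\ge J$, the same property and \eqref{eq:markov} give
\[
\|R_j\|_1\le\|\tilde W_J-1\|_1+\|v_j-1\|_1\le\|R_J\|_1+2\|v_J-1\|_1 .
\]
Hence $\sup_j\|R_j\|_1\le\sum_{i<J}\|D_{i,\ell}\|_1+4\,\TV(\lambda_J,\mu)$. For each $i$, the martingale $(Q_{i,\ell}V)_{\ell\ge1}$ converges in $L^1$, so $\|D_{i,\ell}\|_1\to0$. Let $\ell\to\infty$, and then $J\to\infty$.

(b) Define
\[
g_\ell=\MI(X_0;Y_\ell\,|\,Y_{[0,\ell-1]})=\mathsf H(Y_\ell\,|\,Y_{[0,\ell-1]})-\mathsf H(Y_\ell\,|\,X_0,Y_{[0,\ell-1]}).
\]
The first entropy is nonincreasing in $\ell$. The second one equals $\mathsf H(Y_{\ell+1}\,|\,X_0,X_1,Y_{[0,\ell]})$, by stationarity and the Markov property, so it is nondecreasing. Therefore
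\[
\ell g_\ell\le g_1+\dots+g_\ell=\MI(X_0;Y_{[1,\ell]}\,|\,Y_0)\le\MI(X_0;X_1),
\]
where the last step uses data processing and the fact that $Y_0$ is a function of $X_0$.

Let $\psi$ be the sign of $D_{j,\ell}$, which is a function of $(Y_{I_j},Y_{j+\ell})$. By \eqref{eq:D}, and then by the Cauchy--Schwarz and Pinsker inequalities,
\[
\|D_{j,\ell}\|_1=\E\big[G_j(\psi-Q_{j,\ell}\psi)\big]
=\E\Big[G_j\big(\E[\psi\,|\,X_j,Y_{I_j}]-\E[\psi\,|\,Y_{I_j}]\big)\Big]\le\varepsilon_j\sqrt{2g_\ell}.
\]
The claim follows from \eqref{eq:L1}, \eqref{eq:rec} and $\varepsilon_j\le\chi\rho^j$.\hfill$\square$

\section{Details about the worst-case examples}

We first show that a finite partition can mimic linear measurements that span several time steps, without weakening the contraction. Theorem~\ref{thm:opt} then reduces to linear algebra.

\subsection{Linear models}

Fix $\rho\in(0,1)$. A \emph{linear model} consists of three objects.
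\begin{itemize}
\item A stationary Gaussian chain $\xi_{k+1}=\mathbf A\xi_k+\omega_k$ on $\R^q$, where $\|\mathbf A\|\le\rho$ and the $\omega_k$ are independent with law $\mathcal N(0,\mathrm{Id}-\mathbf A\mathbf A^\top)$. Thus $\xi_k\sim\mathcal N(0,\mathrm{Id})$.
\item A finite family of \emph{probes}. A probe of span $m\ge0$ is a list $c=(c_0,\dots,c_m)$ of vectors of $\R^q$. Its \emph{reading} on $[k,k+m]$ is $\sum_i\langle c_i,\xi_{k+i}\rangle$. The family is closed under reversal of the list. Probes of span $0$ are called \emph{public}, and their readings have variance one.
\item A linear function $U$ of $\xi_0$.
\end{itemize}
For a finite interval $I$, let $\mathcal H_I$ be the linear span of the readings on intervals contained in $I$. Let $\Lambda_j$ be the orthogonal projection onto $\mathcal H_{I_j}$. For a public probe with readings $(p_k)$, and for $k=j+\ell-1\ge\ell$, define
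\[
\beta_{\ell,k}=\E\big[p_k\,(\Lambda_j\cdots\Lambda_0U-U)\big].
\]

\begin{proposition}\label{prop:realize}
Consider a linear model with $\E U^2\le\log(1+\chi^2)$, and an integer $k_*$. There is a system in $\mathcal C(\rho,\chi)$ such that
\[
\Delta_{\ell,k}\ge\tfrac13\min\{1,|\beta_{\ell,k}|\}
\]
for all public probes and all $1\le\ell\le k\le k_*$. This system is reversible if $\mathbf A$ is symmetric.
\end{proposition}

\begin{proof}
\emph{Step 1: the dynamics.}
Let $N\ge\max\{3,1/\rho\}$ be an integer, let $M$ be a power of two, and let $\mathbb G=\R/M\mathbb Z$. A \emph{route} $\gamma$ is a probe $c$ of span $m\ge1$, together with distinct \emph{labels} $\gamma_0,\dots,\gamma_m\in[N]$. Let $\Gamma$ be the finite set of routes.

We define a chain $(B_k,K_k)$, independent of $\xi$. It consists of a label $B_k\in[N]$ and of keys $K_k[b]\in\mathbb G^\Gamma$ for $b\in[N]$. At each step, draw $B_{k+1}$ uniformly, set
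\begin{equation}\label{eq:keys}
K_{k+1}[B_k]=K_k[B_{k+1}],
\end{equation}
and draw the other keys independently and uniformly. Start from the uniform law. Then $B_0,B_1$ are independent and uniform and, given them, $(K_0,K_1)$ is uniform subject to \eqref{eq:keys}. This description is symmetric in the two times, so the chain is stationary and reversible.

Let $f,g$ be real mean-zero functions of a label and its keys. For uniform $K$, put $f_{b,b'}=\E[f(b,K)\,|\,K[b']]-\E f(b,K)$, viewed as a function on $\mathbb G^\Gamma$, and define $g_{b,b'}$ likewise. The keys are independent, so $\sum_{b'}\|f_{b,b'}\|_2^2\le\E f(b,K)^2$, and hence $\sum_{b,b'}\|f_{b,b'}\|_2^2\le N\|f\|_2^2$. Therefore
\[
\E\big[f(B_0,K_0)\,g(B_1,K_1)\big]=\frac1{N^2}\sum_{b,b'}\langle f_{b,b'},g_{b',b}\rangle\le\frac1N\|f\|_2\|g\|_2 .
\]
The Gaussian chain has maximal correlation $\|\mathbf A\|$ by \cite{Kolmogorov}. The transfer operator of $X_k=(\xi_k,B_k,K_k)$ is the tensor product of the two transfer operators, so $\|T\|_0\le\max\{\|\mathbf A\|,1/N\}\le\rho$. The chain $X$ is reversible if $\mathbf A$ is symmetric.

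From any initial state, $K_2$ is uniform given the labels whenever $B_2\ne B_0$. The two-step laws of $(B,K)$ from any two states are thus within $2/N<1$ in total variation. So $(B,K)$ converges in total variation from every state. The same holds for $\xi$, and hence $X$ has a unique invariant measure.

For a centered Gaussian variable $S$, write $\mathcal E(S)=\exp(S-\frac12\E S^2)$. We take $V=\mathcal E(U)$, so that $\|v_0-1\|_2^2=\exp(\E U^2)-1\le\chi^2$.

\emph{Step 2: a continuous observation.}
Let $O_k$ be the following function of $X_k$. It contains $B_k$, the public readings at time $k$, and, for each route $\gamma$ and index $i$ with $\gamma_i=B_k$, the masked value
\begin{equation}\label{eq:mask}
\langle c_i,\xi_k\rangle+K_k[\gamma_{i+1}]_\gamma-K_k[\gamma_{i-1}]_\gamma\pmod M .
\end{equation}
A key whose index $i\pm1$ lies outside $\{0,\dots,m\}$ is omitted.

Fix a finite interval $I$, and let $\Omega_I$ be the event that the labels $B_I$ are distinct. Condition on the whole path $\xi$ and on a value of $B_I$ in $\Omega_I$. The keys at times in $I$ are then independent and uniform, except that \eqref{eq:keys} identifies disjoint pairs of them. Different routes use independent coordinates of the keys.

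Fix a route $\gamma$. Call $i$ \emph{seen} if $\gamma_i=B_k$ for some $k\in I$, which is then unique. Link $i$ and $i+1$ if they are seen at adjacent times. Two linked indices share a key, which enters \eqref{eq:mask} with opposite signs. Every other key enters at most one masked value. Hence the maximal linked runs of seen indices give independent groups of masked values, and there are two cases.
\begin{itemize}
\item If the run is not all of $\{0,\dots,m\}$, it has an unshared key at one end. Its masked values are obtained from that key and the shared keys by a triangular map with diagonal entries $\pm1$. They are therefore independent and uniform, whatever $\xi$ is.
\item If the run is $\{0,\dots,m\}$, then $\gamma_0,\dots,\gamma_m$ occur on an interval $[k,k+m]\subseteq I$, in direct or reverse order. The masked values are uniform subject to one constraint: their sum is the reading of $c$, or of its reversal, on this interval, modulo $M$.
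\end{itemize}
Let $\mathcal G_I^M$ be generated by the public readings in $I$ and by the other readings in $I$ modulo $M$. We have shown that, on $\Omega_I$, the conditional law of $O_I$ given $(\xi,B_I)$ depends on $\xi$ only through $\mathcal G_I^M$. Conversely, on $\Omega_I$, the observation $O_I$ determines the variables that generate $\mathcal G_I^M$: for a probe of span $m\ge1$, sum \eqref{eq:mask} along the route with labels $B_k,\dots,B_{k+m}$.

The labels are independent of $\xi$. Hence every square-integrable function $F$ of $\xi$ satisfies $\E[F\,|\,O_I]=\E[F\,|\,\mathcal G_I^M]$ on $\Omega_I$. The event $\Omega_I$ is determined by $O_I$, is independent of $\xi$, and has probability at least $1-|I|^2/N$. Consequently,
\begin{equation}\label{eq:decode}
\big\|\E[F\,|\,O_I]-\E[F\,|\,\mathcal G_I^M]\big\|_2\le2|I|N^{-1/2}\|F\|_2 .
\end{equation}

\emph{Step 3: a finite partition.}
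We claim that, for any $\epsilon>0$ and any finite collection of pairs $(F,I)$ as above, the system and a finite output can be chosen so that
\begin{equation}\label{eq:approx}
\big\|\E[F\,|\,Y_I]-\E[F\,|\,\sigma(\mathcal H_I)]\big\|_2<\epsilon
\end{equation}
for all these pairs. The $\sigma$-algebras $\mathcal G_I^M$ increase to $\sigma(\mathcal H_I)$ as $M$ runs through the powers of two. We first choose $M$ by martingale convergence, and then $N$ by \eqref{eq:decode}. Next, take an increasing sequence of finite partitions generating the Borel sets of the range of $O_k$. By martingale convergence again, \eqref{eq:approx} holds if $Y_k$ is the cell of $O_k$ in a fine enough partition.

To give every word positive probability, add to the state an independent, identically distributed coordinate which, with probability $\eta$, replaces the output by a uniform symbol. This preserves the properties proved in Step~1. As $\eta\to0$, the conditional mean of $F$ converges on each word that had positive probability. So the conditional expectations converge in probability, and also in $L^2$ because their squares are uniformly integrable. Thus \eqref{eq:approx} persists for small $\eta$, and the system belongs to $\mathcal C(\rho,\chi)$.

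\emph{Step 4: the error.}
For a linear function $S$ of $\xi$, Gaussian conditioning gives $\E[\mathcal E(S)\,|\,\sigma(\mathcal H_{I_j})]=\mathcal E(\Lambda_jS)$. Put $F_{-1}=V$ and $F_j=\mathcal E(\Lambda_j\cdots\Lambda_0U)$. Applying \eqref{eq:approx} to the pairs $(F_{i-1},I_i)$ for $0\le i\le j$ yields, by induction, $\|\tilde W_j-F_j\|_2\le(j+1)\epsilon$.

Let $k=j+\ell-1$. Under the probability measures with densities $F_j$ and $V$, the reading $p_k$ is Gaussian with variance one, and the two means differ by $\beta_{\ell,k}$. Let $H$ be the indicator that $p_k$ exceeds the midpoint of these means. With $\Phi$ the standard normal distribution function, concavity on $[0,\infty)$ gives
\[
\big|\E[H(F_j-V)]\big|=2\Phi(|\beta_{\ell,k}|/2)-1\ge0.38\min\{1,|\beta_{\ell,k}|\}.
\]
Applying \eqref{eq:approx} to $(H,\{k\})$ shows that $\hat H=\E[H\,|\,Y_k]\in[0,1]$ satisfies $\|\hat H-H\|_2<\epsilon$. By Lemma~\ref{lem:proj},
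\[
\Delta_{\ell,k}\ge\big|\E[\hat H(\tilde W_j-V)]\big|\ge0.38\min\{1,|\beta_{\ell,k}|\}-\epsilon\big(j+1+\|F_j-V\|_2\big).
\]
Only finitely many probes, memories and horizons are involved, and the cases with $\beta_{\ell,k}=0$ are trivial. A small enough $\epsilon$ therefore proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

Since $\chi\le1$, the condition $\E U^2\le\chi^2/2$ suffices in Proposition~\ref{prop:realize}. In parts (b) and (c), we combine independent linear models by taking the union of their probes and the sum of their variables $U$. The projections $\Lambda_j$ then act on each component separately. So $\beta_{\ell,k}$ can be computed in the component that contains the public probe.

(a) Let $\xi=(u,a)$ and $\mathbf A=\mathrm{diag}(\rho,0)$. Take the probe $Z$ of \eqref{eq:extremal}, rescaled to variance one. Its weights are positive and symmetric. Take also the public probe $p_k=\sqrt{1-\eta^2}\,a_k+\eta u_k$, and let $U=\sigma u_0$ with $\sigma=\chi/\sqrt2$.

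For $0\le\eta<1$, the space $\mathcal H_{I_j}$ has the basis $(Z_j,p_j,\dots,p_{j+\ell-1})$. In these bases, the matrix $\mathbf M_\eta$ of $\Lambda_{j+1}:\mathcal H_{I_j}\to\mathcal H_{I_{j+1}}$ does not depend on $j$, and is continuous in $\eta$. By \eqref{eq:extremal}, $\mathbf M_0$ is the direct sum of the scalar $w_\ell(\rho)$ and a nilpotent shift. Since $w_\ell(\rho)>\rho$, for small $\eta$ the matrix $\mathbf M_\eta$ has a simple real eigenvalue $\zeta\in(\max\{r,\rho\},1)$ that exceeds all the others in modulus. Its spectral projection is continuous in $\eta$.

Let $S_0\in\mathcal H_{I_0}$ be the image of $\Lambda_0U$ under this spectral projection, and let $S_j$ be its shift by $j$ steps. Then $\Lambda_{j+1}S_j=\zeta S_{j+1}$. Since $\E[p_kU]=\eta\sigma\rho^k$, we obtain
\[
\beta_{\ell,j+\ell-1}=\zeta^j\big(\E[p_{\ell-1}S_0]+o(1)\big)\qquad\text{as }j\to\infty .
\]
It remains to check that the leading coefficient is nonzero. We have $p_\ell\in\mathcal H_{I_1}$, and $a_\ell$ is independent of $\mathcal H_{I_0}$. Hence
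\[
\zeta\,\E[p_{\ell-1}S_0]=\zeta\,\E[p_\ell S_1]=\E[p_\ell\Lambda_1S_0]=\E[p_\ell S_0]=\eta\,\E[u_\ell S_0].
\]
As $\eta\to0$, we have $S_0\to\sigma\E[u_0Z_0]\,Z_0$, so $\E[u_\ell S_0]\to\sigma\E[u_0Z_0]\,\E[u_\ell Z_0]>0$. Fix a small $\eta>0$. Then $\frac13\min\{1,|\beta_{\ell,k}|\}>Cr^k$ for some large $k$, and we apply Proposition~\ref{prop:realize} with $k_*=k$.

(b) We use one component for each $\ell\in[L]$, with $\sigma=a_\ell/\sqrt2$. It has coordinates $(b,g,p)$, the symmetric matrix $\mathbf A:(b,g,p)\mapsto(0,\rho p,\rho g)$, and the public probe $p$.

For $\ell=1$, take $U=\sigma g_0$ and no other probe. Then $\Lambda_0U=0$, so $\beta_{1,1}=-\sigma\rho$.

For $\ell\ge2$, put $m=\ell-1$ and $U=\sigma b_0$. Add the probe $b_k+g_{k+m}$ and its reversal $g_k+b_{k+m}$. Let $\mathcal H$ be the span of $p_0,\dots,p_m$ and $g_0+b_m$, and let $\hat g$ be the part of $g_m$ orthogonal to $\mathcal H$. The noise that enters $g$ at time $m$ is orthogonal to $\mathcal H$, so $s=\E\hat g^2$ lies in $[1-\rho^2,1]$. The variable $b_0$ is orthogonal to $\mathcal H$ and to $g_m$. Hence $\mathcal H_{I_0}$ is the orthogonal sum of $\mathcal H$ and the line through $b_0+\hat g$, and
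\[
\Lambda_0U=\sigma\,\frac{b_0+\hat g}{1+s}.
\]
Now $p_\ell\in\mathcal H_{I_1}$, and $p_\ell$ is $\rho g_m$ plus independent noise. Therefore
\[
\beta_{\ell,\ell}=\rho\,\E[g_m\Lambda_0U]=\frac{\sigma\rho s}{1+s}\ge\frac{\sigma\rho(1-\rho^2)}2 .
\]
Proposition~\ref{prop:realize} gives the claim, since $6\sqrt2<9$.

(c) Let $t=\lfloor1/(1-\rho)\rfloor$. As $\rho\ge1/2$, we have $\rho^t\ge\rho^{1/(1-\rho)}\ge1/4$. A \emph{delay line} of length $d$ has coordinates $a^0,\dots,a^d$, and its matrix sends $(a^0,\dots,a^d)$ to $(0,\rho a^0,\dots,\rho a^{d-1})$. Each coordinate is an independent sequence in time. The covariance $\E[a^0_ka^d_{k'}]$ equals $\rho^d$ if $k'=k+d$, and vanishes otherwise. We use components $s=0,\dots,\lceil L/t\rceil-1$, and put $\sigma^2=\chi^2/(2\lceil L/t\rceil)$.

Component $0$ is a delay line of length $3t$, with the public probe $p=a^{3t}$ and $U=\sigma a_0^0$. For $\ell\le3t$ we have $\Lambda_0U=0$, so $|\beta_{\ell,3t}|=\sigma\rho^{3t}\ge\sigma/64$.

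Component $s\ge1$ consists of two independent delay lines $a$ and $b$ of length $t$. With $m=(s+1)t$, we take
\[
p_i=a^t_i,\qquad Z_i=b^t_i+a^0_{i+m},\qquad Z_i'=a^0_i+b^t_{i+m},\qquad U=\sigma b^0_0 .
\]
Let $m+t<\ell\le m+2t$ and $k=m+2t$, so that $j=k-\ell+1\in[1,t]$. Each of the windows $I_0,\dots,I_{j-1}$ contains $[t,t+m]$ and is contained in $[0,k-1]$. The readings within $[0,k-1]$ are the $p_i$ with $0\le i<k$, and the $Z_i$ and $Z_i'$ with $0\le i<2t$. Since $m\ge2t$, all of them except $Z_t$ are orthogonal both to $U$ and to $Z_t$. Hence
\[
\Lambda_{j-1}\cdots\Lambda_0U=\tfrac12\sigma\rho^tZ_t .
\]
As $p_k\in\mathcal H_{I_j}$, $\E[p_kZ_t]=\rho^t$ and $\E[p_kU]=0$, we get $\beta_{\ell,k}=\frac12\sigma\rho^{2t}\ge\sigma/32$.

These ranges of $\ell$ cover $[L]$. Proposition~\ref{prop:realize} thus gives a system with $\sup_k\Delta_{\ell,k}\ge\sigma/192$ for all $\ell\in[L]$. Finally, $\lceil L/t\rceil\le4\max\{1,(1-\rho)L\}$ and $192\sqrt8<600$, which completes the proof.\hfill$\square$

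\end{document}
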